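\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sign Patterns for Which Linearity Is a Constraint Qualification in Continuous-Time Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous-time linear programs may fail to have Lagrange multipliers. We determine all sign patterns of the constraint matrix for which this cannot happen, given that the nonzero entries are bounded and bounded away from zero. These patterns are recognized in polynomial time, and the multipliers obey a sharp explicit bound. For every other pattern, a single entry that is affine in time can rule out integrable multipliers. We also determine which constraints may carry an arbitrary integral term, and all sign patterns for which Levinson's duality theorem, proved for nonnegative matrices, remains true. Recognizing the latter patterns is coNP-complete.
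\end{abstract}

\section{Introduction}

The object of this paper is the problem
$$
\begin{array}{ll}
\mbox{minimize} & F(z)=\displaystyle\int_0^T c(t)^\top z(t)\,dt\\
\mbox{subject to} & A(t)z(t)\le b(t) ~\mbox{a.e. in}~[0,T],\\
& z\in L^\infty([0,T];\R^n),
\end{array}
\eqno{\mathrm{(CLP)}}
$$
whose data are measurable and essentially bounded, $A(t)$ being an $m\times n$ matrix.

Problems of this kind go back to Bellman \cite{Bellman}. Reiland \cite{Reiland} showed that, unlike finite linear programs, they need a constraint qualification. De Oliveira \cite{dO} obtained Karush-Kuhn-Tucker conditions and duality theorems for (CLP) from two qualifications, $\beta$-RC and $\beta$-FR. Both bound from below a Gram determinant of constraints that are almost active at the solution. He compares them with an older hypothesis of a different nature. Levinson \cite{Levinson}, extending Tyndall \cite{Tyndall}, works with nonnegative variables and a nonnegative matrix, and assumes the following.
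\begin{description}
\item[(D)] There are constants $0<\delta\le K$ such that, for almost every $t$, each nonzero entry of $A(t)$ has absolute value in $[\delta,K]$.
\end{description}
Here no determinant is computed and the solution need not be known. The worked example in \cite{dO} satisfies (D), but it has entries of both signs. This suggests a question: \emph{for which sign patterns of $A(t)$ does (D) alone guarantee multipliers?}

Some restriction is needed. Under the constraints
$$
z_1(t)+z_2(t)\le0,\qquad -z_1(t)-(1+t)z_2(t)\le0,
$$
the origin minimizes $\int_0^T z_2(t)\,dt$, and both multipliers must equal $1/t$. Each column of this square matrix contains both signs.

We show that such square blocks account for all failures. As long as some column is nonzero and has only one sign, delete the rows in which it is nonzero. Call the remaining rows the \emph{core}. Theorem \ref{classification} states that a pattern guarantees multipliers if, and only if, its core has no square submatrix in which every column contains both signs. This can be tested in polynomial time. When it holds, every optimal solution has a multiplier with
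$$
\|u(t)\|_1\le\frac{(1+K/\delta)^{\min\{m,n\}}-1}{K}\,\|c(t)\|_\infty ~\mbox{a.e. in}~[0,T],
$$
and the constant cannot be improved.

We then add a Volterra integral term to the constraints, a case left for future work in \cite{dO}. With free variables, an arbitrary kernel is allowed exactly in the rows outside the core (Theorem \ref{free}). With nonnegative variables, right-hand side and kernel, we find all patterns for which Levinson's theorem holds (Theorem \ref{levinson}). In its almost everywhere formulation, that theorem and its extension to piecewise continuous data by Wu \cite{Wu} are contained in the case without negative entries.

Other qualifications for continuous-time problems include the full rank, Mangasarian-Fromovitz and constant rank conditions of do Monte and de Oliveira \cite{M19,M20,M21}. More recently, Moreira, do Monte and de Oliveira \cite{MMO} introduced AKKT-regularity, the weakest condition under which asymptotic multipliers yield exact ones. Grinold \cite{Grinold} admits matrices of both signs under algebraic and boundedness assumptions. All of these concern the numerical data. Ours is the weakest condition that, given (D), involves only signs. It may hold when $\beta$-RC fails for every $\beta$ (Example \ref{ex1}). It does not subsume $\beta$-FR, since a particular matrix with a bad pattern may be well conditioned.

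Several tools come from elsewhere. Multiplier bounds are dual to Hoffman's error bound \cite{Hoffman}, whose stability under perturbations of a given system was characterized by Luo and Tseng \cite{LT}. Sign patterns are the subject of qualitative matrix theory \cite{BS}, where Iwata and Kakimura \cite{IK} study when they determine the signs of the solutions of a linear program. The autarkies used below were introduced for propositional satisfiability by Monien and Speckenmeyer \cite{MS}, and their known links with sign patterns are surveyed in \cite{KZ}. Matrices without the square blocks described above are, up to transposition, the dominating matrices of Fischer and Shapiro \cite{FS}. Our polynomial test rests on a theorem of Fischer, Morris and Shapiro \cite{FMS}. To our knowledge, the patterns that guarantee bounded multipliers have not been classified before.

Section \ref{prelim} introduces the sign condition and proves the finite-dimensional lemmas. Section \ref{opt} treats optimality conditions and Section \ref{dual} treats duality. The last section contains final remarks.

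\section{Preliminaries}\label{prelim}

Let $I=\{1,\dots,m\}$ and $J=\{1,\dots,n\}$. The rows of a matrix $A$ are $a_i^\top$, and $A^R$ consists of the rows with indices in $R\subset I$. We write $e_j$ for the coordinate vectors, $\mathbf 1$ for the vector of ones and $(\cdot)_+$ for the positive part.

A \emph{sign pattern} is a matrix $S=(s_{ij})\in\{-1,0,1\}^{m\times n}$. The convex set of real matrices with these signs is denoted by $Q(S)$. Those whose nonzero entries have absolute values in $[\delta,K]$ form $Q_{\delta,K}(S)$. We put
$$
\theta=1+K/\delta,\qquad h_k=(\theta^k-1)/K,\qquad r=\min\{m,n\},
$$
and $J(R)=\{j\in J: s_{ij}\ne0 \mbox{ for some } i\in R\}$.

To handle free and nonnegative variables together, we fix $N\subset J$ and set
\begin{align*}
X&=\{x\in\R^n: x_j\ge0 \mbox{ for } j\in N\},\\
X^*&=\{v\in\R^n: v_j\ge0 \mbox{ for } j\in N,\ v_j=0\mbox{ for } j\notin N\}.
\end{align*}
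Problem (CLP) corresponds to $N=\emptyset$. Note that $X$ is stable under replacing coordinates by zero.

A vector $x$ \emph{touches} row $i$ if $s_{ij}x_j\neq0$ for some $j$. It \emph{relieves} row $i$ if $s_{ij}x_j<0$ for some $j$. An \emph{autarky} for $R\subset I$ is a vector $x\in X$ that touches at least one row of $R$ and relieves every row of $R$ that it touches. It is \emph{elementary} if $x=\pm e_j$ for some $j$.

\begin{definition}
The pattern $S$ satisfies the Sign Regularity Condition ($N$-SR) if every $R\subset I$ that has an autarky has an elementary autarky. We write SR when $N=\emptyset$ and SR$_+$ when $N=J$.
\end{definition}

In words, whenever the signs allow some combination of variables to slacken a group of constraints, a single variable does so. The condition is inherited by every subset of the rows.

\begin{lemma}\label{growth}
Let $A\in Q_{\delta,K}(S)$ and let $R\neq\emptyset$ have no autarky. If $x\in X$ vanishes outside $J(R)$, then
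$$
\|x\|_1\le h_n\max_{i\in R}\,(a_i^\top x)_+ .
$$
\end{lemma}

\begin{proof}
Let $\mu$ be the maximum and let $x^0=x$. If $x^k\ne0$, it touches a row of $R$ and is not an autarky. Hence some $i\in R$ has $a_{ij}x^k_j\ge0$ for all $j$, with at least one strict inequality. Obtain $x^{k+1}$ from $x^k$ by replacing with zero the coordinates where the inequality is strict. With $\sigma_k=\|x-x^k\|_1$, we have
$$
\delta(\sigma_{k+1}-\sigma_k)\le a_i^\top x^k=a_i^\top x-a_i^\top(x-x^k)\le\mu+K\sigma_k .
$$
Thus $\mu+K\sigma_{k+1}\le\theta(\mu+K\sigma_k)$. We reach $x^k=0$ in at most $n$ steps, so $\mu+K\|x\|_1\le\theta^n\mu$.
\end{proof}

From now on, $H=h_r$ if $N=\emptyset$, and $H=h_{nr}$ otherwise.

\begin{lemma}\label{bound}
Let $S$ satisfy $N$-SR and let $A\in Q_{\delta,K}(S)$. Let $d\in\R^m$, with $d\ge0$ if $N\ne\emptyset$. If $\bar x$ minimizes $q^\top x$ on $P=\{x\in X: Ax\le d\}$, then there is $u\ge0$ such that
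$$
q+A^\top u\in X^*,\qquad q^\top\bar x=-d^\top u,\qquad \|u\|_1\le H\|q\|_\infty .
$$
\end{lemma}

\begin{proof}
Suppose first that all coordinates of $d$ are positive. The dual linear program minimizes $d^\top u$ on $\{u\ge0: q+A^\top u\in X^*\}$. Let $u$ be an optimal vertex, so that its support $R_0$ has at most $r$ elements. Put $v=q+A^\top u$. Complementary slackness gives $v_j\bar x_j=0$ for all $j$, and $a_i^\top\bar x=d_i>0$ for $i\in R_0$.

For $R\subset R_0$, let $U(R)=\|q\|_\infty+K\sum_{i\notin R}u_i$. Expanding $v^\top x$, we see that
\begin{equation}\label{test}
v^\top x\ge0\quad\Longrightarrow\quad -\sum_{i\in R}u_i\,a_i^\top x\le U(R)\|x\|_1 .
\end{equation}
Let $R\subset R_0$ be nonempty. By $N$-SR there are two cases.

\emph{Case 1: $R$ has an elementary autarky $x$.} Since $x\in X$, we have $v^\top x\ge0$. Also $-a_i^\top x\ge0$ for all $i\in R$, and $-a_k^\top x\ge\delta$ for some $k\in R$. By (\ref{test}), $\delta u_k\le U(R)$. Hence $U(R\setminus\{k\})\le\theta\,U(R)$.

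\emph{Case 2: $R$ has no autarky.} Let $x$ agree with $\bar x$ on $J(R)$ and vanish elsewhere. Then $v^\top x=0$ and $a_i^\top x=d_i$ for $i\in R$. Choose $k\in R$ with $d_k$ largest. Applying (\ref{test}) to $-x$, and then Lemma \ref{growth}, we get
$$
u_kd_k\le\sum_{i\in R}u_id_i\le U(R)\|x\|_1\le U(R)\,h_nd_k .
$$
Hence $U(R\setminus\{k\})\le\theta^n\,U(R)$. This case does not occur if $N=\emptyset$, because $-\bar x$ is then an autarky for $R$.

Remove the indices of $R_0$ one at a time in this way. Since $U(R_0)=\|q\|_\infty$ and $U(\emptyset)=\|q\|_\infty+K\|u\|_1$, the bound follows.

Now let $d\ge0$. The program with right-hand side $d+\varepsilon\mathbf 1$, $\varepsilon>0$, is feasible and has the same nonempty dual feasible set. It is therefore solvable and has a dual optimal solution $u^\varepsilon$ obeying the bound. Any cluster point of $u^\varepsilon$ as $\varepsilon\downarrow0$ is dual optimal for $d$ and obeys the bound. Finally, if $N=\emptyset$ and $d$ is arbitrary, we translate by $\bar x$, which replaces $d$ with $d-A\bar x\ge0$.
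\end{proof}

\begin{lemma}\label{error}
Let $S$, $A$, $d$ and $P$ be as in Lemma \ref{bound}, with $P\neq\emptyset$. If $p$ is the Euclidean projection of $x\in X$ onto $P$, then
$$
\|x-p\|_2\le H\|(Ax-d)_+\|_\infty .
$$
\end{lemma}

\begin{proof}
With $q=p-x$, the point $p$ minimizes $y\mapsto q^\top y$ on $P$. Take $u$ from Lemma \ref{bound}. As $(q+A^\top u)^\top x\ge0$,
\[
\|q\|_2^2=q^\top p-q^\top x\le u^\top(Ax-d)\le H\|q\|_2\|(Ax-d)_+\|_\infty . \qedhere
\]
\end{proof}

The next lemma is the converse. The critical matrix is located by a connectedness argument.

\begin{lemma}\label{converse}
Suppose that $S$ does not satisfy $N$-SR. Then there are $b\in\{0,1\}^m$, $c\in\R^n$, $\varepsilon>0$ and $A:[0,T]\to Q(S)$, with one entry affine in $t$ and all others constant, such that for every $t\in(0,T]$:
\begin{enumerate}
\item[(i)] $c^\top x\ge0$ whenever $x\in X$ and $A(t)x\le b$;
\item[(ii)] $\|u\|_1\ge1/(\varepsilon t)$ whenever $u\ge0$, $b^\top u=0$ and $c+A(t)^\top u\in X^*$.
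\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ have an autarky $y$ and no elementary autarky. For $A\in Q(S)$, define
\begin{align*}
Z(A)&=\{x\in X: A^Rx\le0\},\\
E(A)&=\{i\in R: a_i^\top x=0\mbox{ for all }x\in Z(A)\}.
\end{align*}

The map $E$ is not constant. If the entries with $s_{ij}y_j<0$ are large enough in absolute value, then $a_i^\top y<0$ for every row of $R$ touched by $y$, so $E(A)\neq R$. On the other hand, as there is no elementary autarky, each column $j\in J(R)$ has a positive entry in $R$, and also a negative one if $j\notin N$. The absolute values can thus be chosen so that $\sum_{i\in R}a_i\in X^*$, and then $E(A)=R$.

We claim that, for some $A\in Q(S)$, some vector of $Z(A)$ touches a row of $E(A)$. Suppose not. Fix $A\in Q(S)$ and write $E=E(A)$, so that every vector of $Z(A)$ vanishes on $J(E)$. By adding vectors of $Z(A)$ we find $\hat x\in Z(A)$ with $a_i^\top\hat x<0$ for all $i\in R\setminus E$. For $A'\in Q(S)$ near $A$, these strict inequalities persist and $(A')^E\hat x=0$. Hence $E(A')\subset E$.

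Next, let $x\in X$ vanish outside $J(E)$ and satisfy $A^Ex\le0$. Then $x+\lambda\hat x\in Z(A)$ for large $\lambda$. This vector and $\hat x$ both vanish on $J(E)$, so $x=0$. By compactness of the unit sphere, the same implication holds with $A'$ in place of $A$, for $A'$ near $A$. Applied to the restriction to $J(E)$ of a vector of $Z(A')$, it shows that this restriction is zero. Hence $E\subset E(A')$. Thus $E(\cdot)$ is locally constant on the connected set $Q(S)$. This contradiction proves the claim.

Take $\bar A\in Q(S)$, $\bar x\in Z(\bar A)$, $k\in E(\bar A)$ and $l\in J$ with $s_{kl}\bar x_l\ne0$. Let $\sigma$ be the sign of $\bar x_l$ and let $0<\varepsilon<|\bar a_{kl}|/T$. Set
$$
A(t)=\bar A+\varepsilon t\sigma\,e_ke_l^\top,\qquad c=-\sigma e_l,
$$
with $b_i=0$ for $i\in R$ and $b_i=1$ otherwise.

If $x\in X$, $A(t)x\le b$ and $\sigma x_l>0$, then $x\in Z(\bar A)$ and $\bar a_k^\top x<0$, contrary to $k\in E(\bar A)$. This proves (i). A vector $u$ as in (ii) vanishes outside $R$, so
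$$
0\le(c+A(t)^\top u)^\top\bar x=-|\bar x_l|+\sum_{i\in R}u_i\bar a_i^\top\bar x+\varepsilon tu_k|\bar x_l|\le(\varepsilon tu_k-1)|\bar x_l| .
$$
This proves (ii).
\end{proof}

The matrix function just constructed satisfies (D), since it is continuous on $[0,T]$ and has a constant pattern.

We now turn SR into a test, so let $N=\emptyset$. A column is \emph{mixed} if it has entries of both signs, and a matrix is mixed if all its columns are. A set $R$ is \emph{balanced} if it has no elementary autarky, that is, if every nonzero column of $S^R$ is mixed. Starting from $R=I$, delete the rows touched by an elementary autarky of $R$, as long as there is one. No row of a balanced set is ever deleted. The process therefore ends at the largest balanced set, the \emph{core} $C$, which may be empty.

A column of a mixed matrix is \emph{separating} if the rows can be split into two parts so that its positive entries lie in the first, its negative entries lie in the second, and no other column has nonzero entries in both. We use the decomposition theorem of \cite{FMS} in transposed form: \emph{a mixed matrix with at least one column and no square mixed submatrix has a separating column.} Square submatrices are understood to be nonempty.

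\begin{proposition}\label{coretest}
The following are equivalent.
\begin{enumerate}
\item[(i)] $S$ satisfies SR.
\item[(ii)] $S^C$ has no square mixed submatrix.
\item[(iii)] Starting from the nonzero columns of $S^C$ and repeatedly deleting a separating column, chosen arbitrarily, one deletes all columns.
\end{enumerate}
In particular, SR can be decided in polynomial time.
\end{proposition}

\begin{proof}
(i)$\Rightarrow$(ii). If (ii) fails, choose a maximal nonempty $R\subset C$ such that $S^R$ has at least $|R|$ mixed columns. A nonzero column of $S^R$ that is not mixed would become mixed after adding one row of $C$, against maximality. So $R$ is balanced, and some $A\in Q(S)$ has $\sum_{i\in R}a_i=0$. Then $\mathrm{rank}\,A^R<|R|\le|J(R)|$, so $A^Rx=0$ for some $x\ne0$ vanishing outside $J(R)$. This $x$ is an autarky for the balanced set $R$, and SR fails.

(ii)$\Rightarrow$(i). Suppose that a balanced set $R$ has an autarky $x$. From each row $i\in R$ touched by $x$, move to a column $j$ with $s_{ij}x_j<0$. That column of $S^R$ is mixed, so we can move on to a row $i'\in R$ with $s_{i'j}x_j>0$. Repeating these moves produces a cycle. Its rows and columns form a square mixed submatrix, and $R\subset C$.

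(ii)$\Rightarrow$(iii). Apply the decomposition theorem at each step.

(iii)$\Rightarrow$(ii). Given a $k\times k$ mixed submatrix, draw for each of its columns an edge joining two of its rows in which that column has opposite signs. These $k$ edges on $k$ vertices contain a cycle, possibly of length two. No column of the cycle is separating while the others are present, so none can be deleted first.

Finally, whether a column is separating is read from the connected components of the row-column incidence graph of the other columns.
\end{proof}

We close with a standard fact on measurability. If $M(t)$, $d(t)$ and $x(t)$ are measurable and $P(t)=\{y: M(t)y\le d(t)\}$ is nonempty, then the projection of $x(t)$ onto $P(t)$ is measurable. Indeed, among the finitely many points $x-(M^R)^+(M^Rx-d^R)$ that lie in $P$, it is the nearest to $x$, and the pseudo-inverse $(\cdot)^+$ is a Borel map.

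\section{Optimality Conditions}\label{opt}

In this section $N=\emptyset$. For a feasible solution $\bar z$ of (CLP), let $I_0(t)$ be the set of constraints active at $\bar z(t)$. A \emph{multiplier} for $\bar z$ is a measurable function $u$ such that, a.e. in $[0,T]$,
\begin{equation}\label{kkt}
c(t)+A(t)^\top u(t)=0,\quad u(t)\ge0,\quad u(t)^\top[b(t)-A(t)\bar z(t)]=0 .
\end{equation}
If a multiplier exists, then $\bar z(t)$ is optimal at almost every instant, so $\bar z$ is optimal. In the following converse, the pattern may change with $t$ and only the active rows are involved.

\begin{theorem}\label{KKT}
Let $\bar z$ be an optimal solution of (CLP). Suppose that (D) holds and that the pattern of $A^{I_0(t)}(t)$ satisfies SR for almost every $t$. Then $\bar z$ has a multiplier $u\in L^\infty([0,T];\R^m)$ with
\begin{equation}\label{sharp}
\|u(t)\|_1\le h_r\|c(t)\|_\infty ~\mbox{a.e. in}~[0,T].
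\end{equation}
The constant $h_r$ is the best possible for all $m$, $n$, $\delta$ and $K$.
\end{theorem}

\begin{proof}
Let $p(t)$ be the projection of $\bar z(t)-c(t)$ onto $P(t)=\{x: A(t)x\le b(t)\}$. Since $\bar z(t)\in P(t)$,
$$
\|p(t)-\bar z(t)\|_2^2\le c(t)^\top[\bar z(t)-p(t)] ~\mbox{a.e. in}~[0,T].
$$
Thus $p$ is essentially bounded, hence feasible. Integrating and using optimality gives $p=\bar z$. So, for almost every $t$, $\bar z(t)$ minimizes $c(t)^\top x$ on $P(t)$, and the origin minimizes it subject to $A^{I_0(t)}(t)x\le0$.

Apply Lemma \ref{bound} to the active rows with $d=0$. It shows that the polyhedron of vectors satisfying (\ref{kkt}) and (\ref{sharp}) at time $t$ is nonempty. Its data are measurable, so we may take for $u(t)$ the projection of the origin onto it.

For sharpness, take the $r\times r$ upper triangular matrix with $\delta$ on the diagonal and $-K$ above it, $b=0$ and $c=-\mathbf 1$. Every nonempty $R$ has the elementary autarky $-e_{\min R}$, so SR holds. At $\bar z=0$, the equations in (\ref{kkt}) read $\delta u_j=1+K\sum_{i<j}u_i$. Their unique solution is positive and has $\|u\|_1=h_r$. Padding the data with zeros gives the size $m\times n$.
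\end{proof}

\begin{theorem}\label{classification}
For a sign pattern $S$, the following are equivalent.
\begin{enumerate}
\item[(a)] For all data satisfying (D) and $A(t)\in Q(S)$ a.e., every optimal solution of (CLP) has an essentially bounded multiplier.
\item[(b)] For all such data in which $b$ and $c$ are constant, and $A$ is constant except for one affine entry, every optimal solution has an integrable multiplier.
\item[(c)] $S$ satisfies SR.
\item[(d)] The core of $S$ has no square mixed submatrix.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{coretest} gives (c)$\Leftrightarrow$(d), Theorem \ref{KKT} gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is clear. If (c) fails, take the data of Lemma \ref{converse}. By (i), $\bar z=0$ is optimal. By (ii), every multiplier has $\|u(t)\|_1\ge1/(\varepsilon t)$ a.e. Thus (b) fails.
\end{proof}

In this counterexample the inactive constraints have slack one. It therefore does not help to allow multipliers on the $\beta$-active constraints of \cite{dO}, those with slack at most $\beta$, for any $\beta<1$.

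For $n=2$, condition (d) says that no two rows of $S$ without zero entries are opposite. The worked example of \cite{dO} passes this test on both of its time intervals. Its multipliers therefore exist at every optimal solution, for any $b$ and $c$ and any change of absolute values that respects (D).

\begin{example}\label{ex1}
Let $T=1$ and
$$
A(t)=\begin{bmatrix}1&1&0\\1&1+t&0\\-1&0&1\\0&-1&0\\0&0&-1\end{bmatrix},\quad
b(t)=\begin{bmatrix}2t\\2t+t^2\\0\\0\\0\end{bmatrix},\quad
c(t)=\begin{bmatrix}-2\\-2-t\\1\end{bmatrix}.
$$
The core consists of all rows. The columns can be deleted as separating columns in the order $2,1,3$, so SR holds. The solution $\bar z(t)=(t,t,0)$ is optimal, with multiplier $u=(1,1,0,0,1)$.

The Gram determinant of the active rows is $t^2$, which is not bounded away from zero. Since $a_1+a_3+a_4+a_5=0$, the slacks of these four rows add up to $2t$ at every feasible point, so there is no uniform Slater point. For $t\le\beta$, all rows are $\beta$-active and they generate $\R^3$ as a cone. Condition $\beta$-RC requires this cone to have linearly independent generators. Hence $\beta$-RC, and with it $\beta$-FR, fails for every $\beta>0$.
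\end{example}

\section{Duality results}\label{dual}

Let $V(t,s)$ be a bounded measurable $m\times n$ matrix, and put
$$
(\mathcal Vz)(t)=\int_0^tV(t,s)z(s)\,ds,\qquad(\mathcal V^*w)(t)=\int_t^TV(s,t)^\top w(s)\,ds .
$$
Fix $L$ such that $\|V(t,s)x\|_\infty\le L\|x\|_2$ for all $x$. Let $\mathcal X$ be the cone of functions in $L^\infty([0,T];\R^n)$ with values in $X$. We consider the primal problem
$$
\begin{array}{ll}
\mbox{minimize} & F(z)\\
\mbox{subject to} & Az\le b+\mathcal Vz ~\mbox{a.e. in}~[0,T],\quad z\in\mathcal X,
\end{array}
\eqno{\mathrm{(VLP)}}
$$
with infimum $F^*$, and its dual
$$
\begin{array}{ll}
\mbox{maximize} & G(w)=\displaystyle\int_0^Tb(t)^\top w(t)\,dt\\
\mbox{subject to} & c-A^\top w+\mathcal V^*w\in X^*,\quad w\le0 ~\mbox{a.e. in}~[0,T],\\
& w\in L^\infty([0,T];\R^m).
\end{array}
\eqno{\mathrm{(VDP)}}
$$
For $N=\emptyset$ and $V=0$, these are (CLP) and the dual problem of \cite{dO}. By Fubini's theorem,
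\begin{equation}\label{gap}
F(z)-G(w)=\int_0^T(c-A^\top w+\mathcal V^*w)^\top z\,dt+\int_0^Tw^\top(Az-b-\mathcal Vz)\,dt .
\end{equation}
For feasible $z$ and $w$ both integrands are nonnegative. This gives weak duality, and shows that $F(z)=G(w)$ is equivalent to complementary slackness. We say that \emph{strong duality} holds if $G(w)=F^*$ for some feasible $w$.

The next proof combines successive projections, in the manner of Filippov \cite{Filippov}, with the minimax theorem \cite{Fan}. The latter states that $\max_u\inf_z\mathcal L=\inf_z\max_u\mathcal L$ if $z$ ranges over a convex set, $u$ ranges over a compact convex set, and the real function $\mathcal L$ is convex in $z$ and concave and continuous in $u$.

\begin{lemma}\label{volterra}
Suppose that (D) holds and that the pattern of $A(t)$ satisfies $N$-SR a.e. If $N\ne\emptyset$, suppose that $b+\mathcal Vz\ge0$ a.e. for all $z\in\mathcal X$. Suppose also that, for each $z\in\mathcal X$,
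$$
P_z(t)=\{x\in X: A(t)x\le b(t)+(\mathcal Vz)(t)\}\ne\emptyset ~\mbox{a.e. in}~[0,T].
$$
If $F^*$ is finite, then strong duality holds.
\end{lemma}

\begin{proof}
Let $z\in\mathcal X$ and $\rho(t)=\|(Az-b-\mathcal Vz)_+(t)\|_\infty$. Put $z^0=z$, let $z^{k+1}(t)$ be the projection of $z^k(t)$ onto $P_{z^k}(t)$, and let $\Delta_k(t)=\|z^{k+1}(t)-z^k(t)\|_2$. For $k\ge1$ we have $Az^k\le b+\mathcal Vz^{k-1}$. Lemma \ref{error} therefore gives, almost everywhere,
$$
\Delta_0(t)\le H\rho(t),\qquad\Delta_k(t)\le HL\int_0^t\Delta_{k-1}(s)\,ds .
$$
By induction, all $z^k$ lie in $\mathcal X$ and
$$
\Delta_k(t)\le\frac{(HL)^kt^{k-1}}{(k-1)!}\int_0^TH\rho(s)\,ds,\qquad k\ge1 .
$$
Hence $z^k$ converges in $L^\infty$ to a feasible $\hat z$ with
$$
\int_0^T\|\hat z-z\|_2\,dt\le He^{HLT}\int_0^T\rho\,dt .
$$
Let $M=He^{HLT}\,\mathrm{ess\,sup}\,\|c(t)\|_2$. Since $F(\hat z)\ge F^*$,
\begin{equation}\label{penalty}
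F(z)+M\int_0^T\rho\,dt\ge F^* .
\end{equation}

The set $\mathcal U=\{u\in L^\infty: u(t)\ge0,\ \|u(t)\|_1\le M\mbox{ a.e.}\}$ is convex and weak$^*$ compact. The left side of (\ref{penalty}) is the maximum over $\mathcal U$ of
$$
\mathcal L(z,u)=F(z)+\int_0^Tu^\top(Az-b-\mathcal Vz)\,dt .
$$
This function is affine in each variable and weak$^*$ continuous in $u$. By the minimax theorem, some $u\in\mathcal U$ has $\mathcal L(z,u)\ge F^*$ for all $z\in\mathcal X$. With $w=-u$, identity (\ref{gap}) turns this into
$$
G(w)+\int_0^T(c-A^\top w+\mathcal V^*w)^\top z\,dt\ge F^*\quad\mbox{for all } z\in\mathcal X .
$$
As $\mathcal X$ is a cone, the integral is nonnegative for every $z\in\mathcal X$, so $w$ is feasible. Taking $z=0$ gives $G(w)\ge F^*$, and weak duality gives equality.
\end{proof}

\begin{theorem}[Strong Duality, free variables]\label{free}
Let $N=\emptyset$. For a pattern $S$ with core $C$ and a set $B\subset I$, the following are equivalent.
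\begin{enumerate}
\item[(a)] Strong duality holds for all data such that (D) holds, $A(t)\in Q(S)$ a.e., the rows of $V$ outside $B$ vanish, and $F^*$ is finite.
\item[(b)] $S$ satisfies SR and $B\cap C=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
(b)$\Rightarrow$(a). Let $x^1,\dots,x^p$ be the elementary autarkies used, in this order, to compute $C$. None of them touches $C$. A row deleted at step $k$ is relieved by $x^k$ and is not touched by $x^1,\dots,x^{k-1}$. For fixed $t$ and small $\eta>0$, the vector $y=\sum_k\eta^kx^k$ therefore has $a_i(t)^\top y=0$ for $i\in C$ and $a_i(t)^\top y<0$ for $i\notin C$.

Let $\tilde z$ be feasible and let $z\in\mathcal X$. The rows in $C$ have no integral term, so $\tilde z(t)+\lambda y\in P_z(t)$ for large $\lambda$, for almost every $t$. Lemma \ref{volterra} applies.

(a)$\Rightarrow$(b). If SR fails, take $V=0$ and the data of Lemma \ref{converse}, so that $F^*=0$. A feasible $w$ with $G(w)=0$ would have $b^\top w(t)=0$ a.e., and hence $\|w(t)\|_1\ge1/(\varepsilon t)$. This is impossible in $L^\infty$.

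Now let $k\in B\cap C$. Choose a constant $A\in Q(S)$ with $\sum_{i\in C}a_i=0$, and let $\tau=T/2$. For $t\le\tau$, put $b(t)=\mathbf 1$ and $c(t)=e_1$. For $t>\tau$, put $b(t)=(t-\tau)\mathbf 1$ and $c(t)=0$. Let $V(t,s)=e_ke_1^\top$ for $s\le\tau<t$, and $V(t,s)=0$ otherwise. Adding the constraints in $C$ gives
$$
0\le|C|(t-\tau)+F(z) ~\mbox{a.e. in}~(\tau,T]
$$
for every feasible $z$. Since $z=0$ is feasible, $F^*=0$. All coordinates of $b(t)$ are positive, so $w\le0$ and $G(w)=0$ force $w=0$. But $w=0$ is not feasible, because $c\neq0$.
\end{proof}

With $B=\emptyset$, the theorem characterizes strong duality for (CLP). In Example \ref{ex1}, $w=-u$ is dual optimal and $G(w)=F(\bar z)=-7/3$. We now pass to Levinson's setting.

\begin{theorem}[Strong Duality, nonnegative variables]\label{levinson}
Let $N=J$. For a pattern $S$, the following are equivalent.
\begin{enumerate}
\item[(a)] For all data such that (D) holds, $A(t)\in Q(S)$ a.e., $b\ge0$ and $V\ge0$, problems (VLP) and (VDP) have optimal solutions with equal values.
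\item[(b)] $S$ satisfies SR$_+$ and each of its columns has a positive entry.
\end{enumerate}
The conclusion of (a) also holds if the pattern of $A(t)$ varies with $t$ and satisfies (b) almost everywhere.
\end{theorem}

\begin{proof}
Suppose that the pattern of $A(t)$ satisfies (b) a.e. Since every column has a positive entry, $J(I)=J$ and $I$ has no elementary autarky. By SR$_+$, it has no autarky. For feasible $z$, Lemma \ref{growth} gives
$$
\|z(t)\|_1\le h_n\Big(\|b(t)\|_\infty+L\int_0^t\|z(s)\|_1\,ds\Big) ~\mbox{a.e. in}~[0,T].
$$
By Gronwall's inequality, the feasible set is bounded in $L^\infty$. It contains the origin. It is weak$^*$ closed, as one sees by integrating the constraints against nonnegative bounded functions. Hence (VLP) has an optimal solution. For $z\in\mathcal X$ we have $b+\mathcal Vz\ge0$, so $0\in P_z(t)$ and Lemma \ref{volterra} applies.

Conversely, if column $j$ has no positive entry, then $b=0$, $V=0$ and $c=-e_j$ give $F^*=-\infty$. If SR$_+$ fails, the data of Lemma \ref{converse} with $V=0$ violate strong duality, as in the previous proof.
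\end{proof}

A pattern without negative entries has no autarkies when $N=J$, which is Levinson's case. In a production model, $s_{ij}>0$ means that activity $j$ consumes good $i$, and $s_{ij}<0$ that it produces good $i$ without delay. Let $\Gamma(S)$ be the directed graph with an arc from row $i$ to column $j$ if $s_{ij}<0$, and an arc from column $j$ to row $i$ if $s_{ij}>0$. The sets of rows without elementary autarkies are the siphons of Petri net theory.

\begin{proposition}\label{complexity}
\begin{enumerate}
\item[(i)] If $\Gamma(S)$ has no directed cycle, then $S$ satisfies SR$_+$.
\item[(ii)] The converse holds if every variable has its own upper bound, that is, if every $e_j^\top$ is a row of $S$.
\item[(iii)] In general, deciding condition (b) of Theorem \ref{levinson} is coNP-complete.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $R$ have an autarky $x\ge0$ and no elementary autarky. Each row of $R$ touched by $x$ has an arc to a column in the support of $x$. That column has a positive entry in $R$, hence an arc to a row of $R$ touched by $x$. So $\Gamma(S)$ has a directed cycle whose rows lie in $R$ and whose columns lie in the support of $x$.

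(ii) Given a directed cycle, let $R$ consist of its rows and of one row $e_j^\top$ for each column $j$ outside it. Every column has a positive entry in $R$, so there is no elementary autarky. The indicator vector of the columns of the cycle is an autarky for $R$.

(iii) A failure of SR$_+$ is certified by a set $R$ and an autarky in $\{0,1\}^n$, so the problem is in coNP. Take a formula in conjunctive normal form with $p\ge2$ variables and nonempty clauses. Let $S$ have one row for each of the $2p$ literals, and further rows $g_1,\dots,g_p$, with $g_{p+1}=g_1$. Its columns are as follows, all unspecified entries being zero.
\begin{itemize}
\item Each literal $\ell$ of the $k$-th variable has a column with $+1$ in rows $\ell$ and $g_k$, and $-1$ in row $g_{k+1}$.
\item Each clause has a column with $+1$ in the rows of its literals, and $-1$ in row $g_1$.
\end{itemize}
Every column has a positive entry. We show that SR$_+$ fails exactly when the formula is satisfiable.

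Given a satisfying assignment, let $R$ consist of $g_1,\dots,g_p$ and the true literals. Every column has a positive entry in $R$. The indicator vector of the columns of the false literals relieves each $g_k$ and touches no other row of $R$. So SR$_+$ fails.

Conversely, let $R$ have an autarky $x$ and no elementary autarky, and take the cycle found in (i). Literal rows have no outgoing arcs, and clause columns lead only to literal rows. The cycle therefore passes through every $g_k$ and through the column of one literal $\ell_k$ of each variable. Row $\ell_k$ is touched by $x$ and cannot be relieved, so $\ell_k\notin R$. Declare $\ell_1,\dots,\ell_p$ false, so that every literal in $R$ is true. Since $g_1\in R$ and there is no elementary autarky, each clause column has a positive entry in $R$. Thus every clause contains a true literal.
\end{proof}

\begin{example}
Let $N=J$ and
$$
A(t)=\begin{bmatrix}1&-1&-1\\-1&1+t&0\\1&1&1\end{bmatrix}.
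$$
The first two rows and columns form a directed cycle, yet SR$_+$ holds. A set containing row 3 has no autarky, the sets $\{1\}$ and $\{1,2\}$ have the autarky $e_3$, and $\{2\}$ has the autarky $e_1$. Theorem \ref{levinson} thus applies for all $b\ge0$, $V\ge0$ and $c$.

An upper bound on $z_3$ destroys this property. Append the row $(0,0,1)$, and take $b=(0,0,1,0)$, $c=-e_2$ and $V=0$. The only feasible solution is $z=0$. For a dual solution $w=-u$ of value zero we would need $u_3=0$, $u_1\ge u_2$ and $(1+t)u_2\ge1+u_1$. These give $u_2(t)\ge1/t$.
\end{example}

\section{Conclusions}

Under hypothesis (D), one combinatorial condition identifies the sign patterns for which linearity is a constraint qualification in continuous time: every set of rows with an autarky must have an elementary one. For (CLP), it is tested in polynomial time and gives a sharp bound on the multipliers. Together with a positive entry in each column, its version for nonnegative variables gives the exact range of sign patterns in Levinson's theorem.

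Two questions remain open. We have not shown that the constant $h_{nr}$, used when $N\ne\emptyset$, is of the right order. Nor have we classified the patterns for which a dual optimal solution forces the existence of a primal one in (CLP), which is the role of hypothesis (H) in \cite{dO}.

\end{document}
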